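\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{geometry}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{{\bf Asymmetry and Gridlock in Downsian Competition for the Myerson Value}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{K} studies elections with uniformly distributed voters in which parties maximize their Myerson value and communicate directly only within policy distance $d<1/2$. He finds the symmetric pure-strategy equilibria for at most four parties. This paper drops symmetry and allows any number $n$ of parties. For $n=4$, the pure-strategy equilibria are exactly the profiles with two pairs of parties at distance $d$ whose midpoint is within $\min\{d/4,1/2-d\}$ of the median. As $d\to0$, all pure-strategy equilibria converge to the median if and only if $n\le4$. For every $n\ge5$, they converge instead to an explicit polytope containing a fraction $1-n2^{2-n}$ of all profiles. The cause is gridlock: no government can form, and no single party can change this. For all sufficiently large $n$ and $d\le1/(100n)$, I characterize every pure-strategy equilibrium and show that each is gridlocked. For large even $n$, this range of $d$ is optimal up to a logarithmic factor.
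\begin{description}
\item[Keywords:] Downsian competition; Myerson value; asymmetric equilibrium; gridlock; number of parties
\item[JEL classification codes:] D72; C71; C72
\end{description}
\end{abstract}

\section{Introduction}

A party in a parliamentary democracy needs both seats and partners, and its platform determines how many of each it has. \citet{K} captures this by changing the objective in the model of \citet{D}. Two parties are linked when their platforms are at most $d$ apart, and each party maximizes its \citet{M} value in the legislature. His main result is that, with four parties, the only symmetric equilibrium has one pair of parties at $(1-d)/2$ and another at $(1+d)/2$. Together with his results for two and three parties, this suggests that difficult communication restores the median voter theorem in multiparty systems.

That conclusion rests on two restrictions. It concerns only profiles that are symmetric around the median, and it stops at four parties; Kishishita lists general $n$ as his first open problem. Does the conclusion survive without these restrictions? I answer this question in the same model, with uniform voters, $d\in(0,1/2)$, and pure strategies.

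First, I find all equilibria of the four-party system. The parties always form two pairs at distance exactly $d$, but the midpoint can be anywhere within $\min\{d/4,1/2-d\}$ of the median. The symmetric equilibrium is thus one point of a continuum. At every other point, the parties in one pair have twice the power of those in the other.

Second, four is the largest number of parties for which the median voter theorem holds in the limit. With five or more parties and small $d$, there are \emph{gridlock equilibria}, in which no connected coalition holds half of the seats. I characterize these for every $n$ and $d$. I then determine the limit of the entire equilibrium set as $d\to0$. For each $n\ge5$, it consists of the ordered profiles with
\[
x_2+x_3\le1\le x_{n-2}+x_{n-1}.
\]
These are $3/8$ of all profiles when $n=5$, and more than $96$ percent when $n=10$.

Third, with many parties gridlock cannot be avoided by selecting another equilibrium. If $n$ exceeds an absolute constant and $d\le1/(100n)$, every equilibrium is gridlocked, so the characterization is complete in this range. If instead $n$ is large and even and $d\ge4\log_2 n/n$, there is a strict equilibrium in which a government can form. For even $n$, this locates the smallest $d$ compatible with government up to a logarithmic factor. The constant is not made explicit. For $n\ge5$ below it, I show only that an equilibrium with a government, if one exists, lies within $(n-2)d$ of the median.

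\paragraph{Related literature}
The closest study is \citet{K}, from which I take the model. I also reuse two of his deviations: the inward move that breaks a tie between two disconnected blocs, and the outward move of a paired party. He notes that all Myerson values can be zero at some profiles, although such profiles are not equilibria in his cases. I know of no earlier analysis of this game with asymmetric profiles or more than four parties.

A second strand concerns competition for votes among many parties. The paired profile used in my existence result is the classical equilibrium of \citet{EL}; see also \citet{C}. Power in a weighted majority game is approximately proportional to weight when all weights are small \citep{N}. This does not show that the profile remains an equilibrium here, because many deviations leave the deviator's vote share unchanged. A lower-order term decides the matter.

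A third strand concerns government formation. \citet{AB} combine three-party elections with non-cooperative bargaining, and \citet{R} obtains convergence toward the median when coalitions of minimal ideological range form. \citet{BLV} study cooperative games among players ordered on a line, with the graph and the game held fixed. Finally, the analysis of many parties uses the integral formula for the Shapley value due to \citet{O}.

\section{Model}

\subsection{Electoral Competition}

The set of parties is $N=\{1,\dots,n\}$, where $n\ge2$. They simultaneously choose platforms $x_i\in[0,1]$. Voters are uniform on $[0,1]$ and support the nearest platform, and parties at the same location divide its votes equally. Party $i$'s share of votes and seats is $m_i>0$, and $m(S):=\sum_{i\in S}m_i$. I label parties so that $x_1\le\dots\le x_n$, and a party keeps its label when it deviates.

\subsection{Communication Network and the Myerson Value}

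A coalition $S$ has worth $v(S)=1$, $1/2$, or $0$ according as $m(S)$ is greater than, equal to, or less than $1/2$. Fix $d\in(0,1/2)$. In the graph $g$, parties $i$ and $j$ are linked when $|x_i-x_j|\le d$. Let $v^g(S)$ be the sum of $v(C)$ over the components $C$ of the subgraph induced by $S$. Party $i$ receives its Myerson value
\[
\mu_i:=\sum_{S\subseteq N\setminus\{i\}}\omega_{|S|}\,\Delta_i(S),
\]
where
\[
\omega_k:=\frac{k!\,(n-1-k)!}{n!},\qquad \Delta_i(S):=v^g(S\cup\{i\})-v^g(S).
\]
Equivalently, $\mu_i$ is the expected contribution of $i$ to its predecessors in a uniformly random order. Since $v$ is nonnegative and superadditive, $v^g\le v$ and $0\le\Delta_i(S)\le1$. Payoffs sum to $v^g(N)$.

\paragraph{Example}
Let $x=(0.1,0.3,0.5,0.7,0.9)$ and $d<0.1$. Every party is isolated and receives zero. If one party is removed, none of the others has more than $0.4$ of the votes. Wherever the removed party returns, it links to at most one other party, and its component has at most $0.4+d/2<1/2$ of the votes. Hence no party can gain by moving.

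\subsection{Equilibrium Concept}

An \emph{equilibrium} is a pure-strategy Nash equilibrium, symmetric or not. It is a \emph{governing equilibrium} if some component of $g$ holds at least half of the votes. Otherwise it is a \emph{gridlock equilibrium}, and all payoffs are zero.

I write $x_{-i}$ for the profile with party $i$ removed, with vote shares recomputed among the remaining $n-1$ parties. A deviating party can be viewed as an entrant facing $x_{-i}$.

\section{Equilibrium}

I consider four parties, then an arbitrary number, and finally a large number. All proofs are in the Appendix.

\subsection{Four-Party System}

\begin{proposition}\label{four}
Let $n=4$. The equilibria are exactly the profiles
\[
\left(c-\frac d2,\ c-\frac d2,\ c+\frac d2,\ c+\frac d2\right)
\quad\text{with}\quad
\left|c-\frac12\right|\le\min\left\{\frac d4,\ \frac12-d\right\}.
\]
If $c=1/2$, each party receives $1/4$. Otherwise, the two parties nearer the median receive $1/3$ each and the other two receive $1/6$ each.
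\end{proposition}

Restricting to symmetric profiles gives Proposition 3 of \citet{K}. The pairing and the distance $d$ therefore follow from equilibrium alone, whereas uniqueness and equal power depend on symmetry.

To see why a minority pair may stay in place, let $c>1/2$. A right party that moves outward loses its links to the left pair. If it moves between the pairs, it holds $d/2$, and it gains only if this exceeds the share of the partner it leaves behind. This gives the bound $1/2-d$. If it jumps over the left pair, it again gains only by becoming larger than its former partner. This gives the bound $d/4$.

\subsection{General $n$-Party System}

Consider a profile whose graph has $K$ components, with vote shares $M_1,\dots,M_K$ from left to right. Let $G_k>d$ be the length of the gap between components $k$ and $k+1$. Call the profile \emph{blocked} if $K\ge2$ and, for every $k<K$,
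\begin{equation}\label{blocked}
\begin{cases}
M_k+M_{k+1}<1/2&\text{if }G_k\le2d,\\
\max\{M_k,M_{k+1}\}+d/2<1/2&\text{if }G_k>2d.
\end{cases}
\end{equation}
The first line says that bridging a gap does not collect half of the votes. The second says the same of extending a component into a gap too wide to bridge.

\begin{proposition}\label{general}
Let $n\ge2$.
\begin{enumerate}[(i)]
\item A profile $x$ is a gridlock equilibrium if and only if $x_{-i}$ is blocked for every $i$. There is no such profile when $n\le4$.
\item In every governing equilibrium, the graph is connected, all payoffs are positive, and $|x_i-1/2|\le(n-2)d$ for every $i$.
\end{enumerate}
\end{proposition}

For instance, the evenly spaced profile $x_i=(2i-1)/(2n)$ is a gridlock equilibrium whenever $n\ge5$ and $d<1/(2n)$. The two parts together determine what happens as communication becomes difficult.

\begin{proposition}\label{limit}
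Fix $n$ and let $d\to0$. If $n\le4$, all equilibria converge uniformly to $(1/2,\dots,1/2)$. If $n\ge5$, the set of equilibria converges in Hausdorff distance to
\[
P_n:=\{x\in[0,1]^n\mid x_1\le\dots\le x_n,\ \ x_2+x_3\le1\le x_{n-2}+x_{n-1}\},
\]
and the probability that $n$ independent uniform platforms form an equilibrium converges to $1-n2^{2-n}$.
\end{proposition}

With four parties, one of the two outer parties can always withdraw and leave its neighbor with at least half of the votes. It can then join that neighbor and share in government. A fifth party in the middle can prevent this on both sides at once.

\subsection{Many-Party System}

Proposition \ref{limit} leaves open whether a governing equilibrium near the median coexists with the gridlock equilibria. With many parties, it does not.

\begin{proposition}\label{many}
There is $n_0$ such that the following hold for every $n\ge n_0$.
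\begin{enumerate}[(i)]
\item If $d\le1/(100n)$, there is no governing equilibrium. Hence $x$ is an equilibrium if and only if every $x_{-i}$ is blocked.
\item If $n$ is even and $d\ge4\log_2 n/n$, the profile with two parties at each of $\frac1n,\frac3n,\dots,\frac{n-1}n$ is a strict governing equilibrium.
\end{enumerate}
\end{proposition}

In part (i), a connected party system must be crowded near the median. Any party can then take almost half of the votes by stepping just outside the crowd. This need not bring much power, since the deviator may depend on a long chain of intermediaries. The proof therefore counts the parties whose departure would disconnect the graph. If there are very many, the payoffs they can secure by breaking the chain sum to more than one. If there are fewer, some party receiving at most about $1/n$ can obtain at least about $1.2/n$ at one of the two ends.

In part (ii), a random half of the parties is almost always connected, so the Myerson value is within $O(n^{-3})$ of the ordinary Shapley value. Every deviation lowers the latter by at least order $n^{-2}$. In particular, for any fixed $d$ and large even $n$, there is a governing equilibrium whose platforms are spread over the whole policy space.

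\section{Concluding Remarks}

The effect of restrictive communication depends on the number of parties. With at most four, it draws every equilibrium to the median, although it need not equalize power. With five or more, it sustains a large set of dispersed equilibria without a government. With sufficiently many parties and $d\le1/(100n)$, these gridlock equilibria are the only ones.

Three questions remain. First, I do not know whether governing equilibria disappear for small $d$ at every $n\ge5$; the proof of Proposition \ref{many} is asymptotic. Second, their existence is unresolved for $d$ between $1/(100n)$ and $4\log_2n/n$. Third, the construction above that range relies on pairing and does not cover odd $n$.

\newpage
\appendix
\section{Omitted Proofs}

Throughout, $\eps>0$ is sufficiently small given the profile and $d$.

\subsection{Preliminary Lemmas}

\begin{lemma}\label{tools}
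\begin{enumerate}[(a)]
\item Suppose a move by party $i$ raises no other party's vote share. If the component of $i$ in $S\cup\{i\}$ is unchanged, or if $i$ keeps all its links, then $\Delta_i(S)$ does not fall.
\item If $v^g(N\setminus\{i\})=0$ and $i$ belongs to a connected coalition $C$ with $m(C)>1/2$, then $\mu_i\ge1/|C|$.
\item If $x_{-i}$ has a component with at least half of the votes, party $i$ can obtain a positive payoff.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $C$ is the component of $i$ in $S\cup\{i\}$, then $\Delta_i(S)=v(C)-v^g(C\setminus\{i\})$. The change in votes weakly raises the first term and weakly lowers the second. Adding links at $i$ leaves $v^g(S)$ unchanged and, by superadditivity, weakly raises $v^g(S\cup\{i\})$.

(b) Party $i$ contributes $1$ whenever it is the last member of $C$ in the order.

(c) In $x_{-i}$, take a minimal connected coalition $C$ that holds at least half of the votes and contains either all or none of the parties at each location. Let $i$ join the set $Z$ of parties at one location of $C$. The vote total at each location is unchanged, so $v^g(C\setminus Z)=0<v^g(C\cup\{i\})$. Some member of $Z\cup\{i\}$ therefore has a positive marginal contribution. These members are symmetric, so $\mu_i>0$.
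\end{proof}

\begin{lemma}\label{structure}
\begin{enumerate}[(a)]
\item A gridlock equilibrium has $n\ge5$ and $x_2+x_3<1<x_{n-2}+x_{n-1}$.
\item In a governing equilibrium, all payoffs are positive, the graph is connected, and $x_2\le1/2\le x_{n-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $n=2$, one party holds at least half of the votes. Let $n\ge3$. In $x_{-1}$, the component of party 2 holds at least $(x_2+x_3)/2$, so Lemma \ref{tools}(c) gives $x_2+x_3<1$. The other inequality is symmetric. The two are incompatible when $n\le4$.

(b) If $\mu_i=0$, then $v^g(N\setminus\{i\})=v^g(N)>0$. Removing $i$ from the election lowers no other share, so Lemma \ref{tools}(c) gives a profitable deviation. Thus all payoffs are positive, and every component holds at least half of the votes.

If the graph is disconnected, its components are $\{1,\dots,k\}$ and $\{k+1,\dots,n\}$, each holding exactly $1/2$. Then $\mu_1=1/(2k)$. Let party 1 move to $x_k+\eps$. Now $\{1,\dots,k\}$ is a connected majority, while $\{2,\dots,k\}$ and $\{k+1,\dots,n\}$ are unlinked minorities. By Lemma \ref{tools}(b), party 1 obtains at least $1/k$, a contradiction.

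Finally, if $x_2>1/2$, party 1 obtains a majority and a payoff of $1>\mu_1$ at $1/2$. The argument for $x_{n-1}$ is symmetric.
\end{proof}

\subsection{Proof of Proposition \ref{four}}

By Lemma \ref{structure}, it suffices to consider connected profiles with $x_2\le1/2\le x_3$. In these, every party holds less than $1/2$; in particular, an interior location holds at most $d$.

Write $U_i:=12\mu_i$ and $e_{ij}:=v(\{i,j\})$, and let $\{i,j,k,l\}=N$. Then $e_{ij}+e_{kl}=1$. When all shares are below $1/2$, singletons are worth $0$ and connected triples are worth $1$. If the three other parties are connected, a party contributes only to sets of size one or two, each of which has coefficient $1/12$. Summing gives the following formulas.
\begin{enumerate}[(F1)]
\item If the graph is complete, $U_i=2e_{ij}+2e_{ik}+2e_{il}$.
\item If only the link $il$ is missing, $U_i=2e_{ij}+2e_{ik}+e_{il}$ and $U_j=2e_{ji}+2e_{jl}+e_{jk}+1$.
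\item If $i$ is linked only to $j$, and $j,k,l$ are mutually linked, $U_i=e_{ij}+e_{ik}+e_{il}$ and $U_l=3e_{lk}+e_{lj}+e_{li}$.
\item If the graph is the path $i-j-k-l$, $U_i=2e_{ij}+e_{il}$.
\end{enumerate}
For four distinct platforms $y_1<y_2<y_3<y_4$, the first and second parties together hold $(y_2+y_3)/2$, and the first and third hold $(y_1+y_4)/2$.

\paragraph{Case 1: $x=(a,a,b,b)$.}
By reflection, let $c:=(a+b)/2\ge1/2$. Then $a>1/4$ and $c<3/4$. By (F1), all $U_i$ equal $3$ if $c=1/2$, and $U=(4,4,2,2)$ if $c>1/2$.

If $b-a<d$, let party 1 move to $a-\eps$. The graph stays complete, $e_{12}$ does not fall, and $e_{13}=e_{14}$ rises from $1/2$ to $1$. Hence equilibrium requires $b-a=d$, which I now assume.

Let party 1 move to $z$. If $z<a$, it is isolated or linked only to party 2, so $U_1\le3$. If $z>a$ and $m_2\ge1/2$, it can contribute only to $\{2\}$ and $\{3,4\}$, so $U_1\le2$. Otherwise $a<z<b$ and $m_1=d/2<a<m_2<1/2$, so $e_{13}=e_{14}=0$ and $U_1\le2$. A left party therefore never gains. By symmetry, the profile with $c=1/2$ is an equilibrium.

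Now let $c>1/2$, and let party 4 move to $z$.
\begin{itemize}
\item If it is isolated, it receives $0$.
\item If $b<z\le b+d$, then $e_{34}=0$, and (F3) gives $U_4\le2$.
\item If $a<z<b$, then $m_4=d/2$ and $m_3=1-(z+b)/2$. By (F1), $U_4\ge4$ when $m_4>m_3$, and $U_4\le2$ when $m_4<m_3$. Some such $z$ is profitable if and only if $d/2>1-b$, that is, $c>1-d$.
\item If $z=a$, the three parties at $a$ hold $c/3<1/4$ each, so $U_4=2$.
\item If $a-d\le z<a$, then $m_4=(z+a)/2$ and $m_3=1-c$. By (F2), $U_4\ge4$ when $m_4>m_3$, and $U_4\le1$ when $m_4<m_3$. Some such $z$ is profitable if and only if $a>1-c$, that is, $c>1/2+d/4$.
\end{itemize}
Thus the equilibria in Case 1 are those stated.

\paragraph{Case 2: exactly one extreme party is alone at its location.}
By reflection, let $x_1=x_2=a$ and $x_3<x_4$. If $x_3=a$, then $a=1/2$, $m_1=m_2=m_3<1/4$, and $U_1=2$. Moving to $1/2-\eps$ gives party 1 $e_{12}=e_{13}=1$ and $U_1\ge4$.

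Suppose then that $x_3>a$ and that $x$ is an equilibrium. Put $f:=e_{14}=e_{24}$. By moving to $x_3$, party 4 obtains $2e_{34}+2$, so $U_4\ge2e_{34}+2$.

If $x_4-a>d$, then $U_4=e_{34}+2f$, which forces $e_{34}=0$ and $f=1$. By (F3), $U_1=U_2=4$ and $U_4=2$, so $U_3=2$. Also $a+x_4>a+x_3>1$. By moving to $a$, party 3 becomes one of three symmetric members of a majority component and obtains $4$, a contradiction.

If $x_4-a\le d$, then $U_4=2e_{34}+4f$, so $f\ge1/2$. If $f=1/2$, a slight inward move by party 4 raises $f$ to $1$. Hence $f=1$ and $U_3=2e_{34}$. By moving to $x_4$, party 3 obtains at least $2$, and strictly more if $a+x_4\le1$. Therefore $e_{34}=1$ and $a+x_4>1$, and so $U_1=2$. Let party 1 move to $a-\eps$. It remains linked to parties 2 and 3. Moreover, $m(\{1,3\})>1/2$ and $m(\{2,3\})<d$, so $e_{13}=e_{14}=1$. By (F1) or (F2), it obtains at least $3$, a contradiction.

\paragraph{Case 3: $x_1<x_2$ and $x_3<x_4$.}
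Suppose $x$ is an equilibrium. By Lemma \ref{tools}(a), an extreme party that approaches its neighbor lowers none of its marginal contributions. In equilibrium, such a move therefore cannot raise any of them.

If $x_2=x_3=1/2$, assume by reflection that $m_1\le m_4$. Then $\Delta_1(\{2\})=e_{12}\le1/2$. Party 1 raises this to $1$ by approaching $1/2$, a contradiction. So $x_2<x_3$, and by reflection $x_2+x_3\ge1$.

Suppose the graph is not a path, so that $13$ or $24$ is a link. If $13$ is a link, $\Delta_1(\{3\})=e_{13}$ and $\Delta_4(\{1,3\})=e_{24}$. If $24$ is a link, $\Delta_1(\{2,4\})=e_{13}$ and $\Delta_4(\{2\})=e_{24}$. Since $x_2+x_4>1$, party 1 can make $e_{13}=1$ by approaching $x_2$. Hence already $e_{13}=1$ and $e_{24}=0$. Since party 4 cannot raise $e_{24}$ by approaching $x_3$, we also have $x_1+x_3\ge1$, and so $x_2+x_3>1$.

If $x_2+x_3=1$, the graph is therefore a path, and $U_4=1+e_{14}\le2$. By (F3), moving to $x_3$ gives party 4 a payoff of $3/2+1$, a contradiction.

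Thus $x_2+x_3>1$ and $e_{34}=0$. By (F1)--(F4), $U_4=2e_{14}$ if the graph is complete, and $U_4=e_{14}$ otherwise. If party 4 moves to $x_2$, all shares stay below $1/2$ and $e_{14}+e_{34}=1$, so it obtains at least $2$ by (F1) or (F2). Hence the original graph is complete, $e_{14}=1$, and $U_2=2$. Now let party 2 move to $x_1-\eps$. It is linked to parties 1 and 3, and $x_1+x_4>x_1+x_3\ge1$ gives $e_{12}\ge1/2$ and $e_{23}=1$. It obtains at least $3$, a contradiction. \hfill$\Box$

\subsection{Proof of Proposition \ref{general}}

Part (ii) follows from Lemma \ref{structure}(b), because $x_1\ge x_{n-1}-(n-2)d$ and $x_n\le x_2+(n-2)d$.

For part (i), consider the vote share of the component that party $i$ belongs to after entering $x_{-i}$. If $K=1$, this share can be made $1$. Let $K\ge2$. Entry outside the $K-1$ gaps gives at most some $M_k$. Entry in a gap with $G_k\le2d$ gives at most $M_k+M_{k+1}$, which is attained at the midpoint. Entry in a gap with $G_k>2d$ either leaves $i$ isolated with $G_k/2\le M_k$ or links it to one side. The largest share is then $\max\{M_k,M_{k+1}\}+d/2$, attained at distance $d$ from the larger side.

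By \eqref{blocked}, $x_{-i}$ is therefore blocked exactly when $i$'s component is a minority wherever $i$ locates. In that case, $i$ always receives zero. If $x_{-i}$ is not blocked, $i$ can obtain a positive payoff: either Lemma \ref{tools}(c) applies, or $i$ has a location at which $v^g(N)>0=v^g(N\setminus\{i\})$. This proves the equivalence. The statement for $n\le4$ is Lemma \ref{structure}(a). \hfill$\Box$

\subsection{Proof of Proposition \ref{limit}}

The case $n\le4$ follows from Proposition \ref{general}. Let $n\ge5$. Gridlock equilibria lie in $P_n$ by Lemma \ref{structure}(a). Governing equilibria lie within $(n-2)d$, coordinatewise, of $(1/2,\dots,1/2)\in P_n$.

Conversely, let $x$ satisfy $0<x_1<\dots<x_n<1$ and $x_2+x_3<1<x_{n-2}+x_{n-1}$. In every $x_{-i}$, each party holds less than $1/2$. For all small $d$, every $x_{-i}$ is therefore blocked, and $x$ is an equilibrium. Such profiles form the interior of the compact convex set $P_n$, and they include the evenly spaced profile. They are thus dense in $P_n$, and Hausdorff convergence follows by compactness.

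By dominated convergence, the probability in the statement tends to the probability that the order statistics of $n$ uniform draws lie in $P_n$. The ratio $x_2/(x_2+1-x_3)$ has the Beta$(2,n-2)$ distribution, so it exceeds $1/2$ with probability $n2^{1-n}$. This is the probability that $x_2+x_3>1$. The event $x_{n-2}+x_{n-1}<1$ has the same probability, and the two events are disjoint. \hfill$\Box$

\subsection{Proof of Proposition \ref{many}(i)}

In a connected profile $y$, call $j$ a \emph{cut party} if it is neither first nor last and $y_{j+1}-y_{j-1}>d$. The main estimate concerns entry at the two ends.

\begin{lemma}\label{entry}
For each $n$ in an infinite set, let $d\le1/(100n)$, and let $y$ be a connected profile of $\nu:=n-1$ incumbents with $y_1<y_\nu$ and $y_1\le1/2\le y_\nu$. Suppose that one end location has at most seven parties and that there are at most $5n/6+2$ cut parties. Let $V_L$ and $V_R$ be the payoffs of an entrant at $y_1-\eps$ and at $y_\nu+\eps$, where $\eps\le d$ is below every positive distance between incumbents. Then
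\[
\limsup_{n\to\infty}\,n(V_L+V_R)\ge\frac{12}5.
\]
\end{lemma}

\begin{proof}
After left entry, the entrant holds at least $0.49$, and so do the parties at $y_\nu$ together. All other incumbents together hold at most $nd\le0.01$. The symmetric bounds hold after right entry.

Let each incumbent be absent independently with probability $s$, and let $S$ be the set of present incumbents. Let $\pi(s)$ be the sum of the expected marginal contributions to $S$ of the left entrant and of the right entrant, each in its own game. Since $\omega_k=\int_0^1(1-s)^ks^{n-1-k}ds$,
\[
V_L+V_R=\int_0^1\pi(s)\,ds.
\]

\paragraph{Bottlenecks.}
A \emph{bottleneck} is an inclusion-minimal block $\{j+1,\dots,j+k\}$, with $j\ge1$ and $j+k<\nu$, such that $y_{j+k+1}-y_j>d$. It is \emph{broken} if all its members are absent. A broken bottleneck separates the present parties on its two sides, and $S$ is connected if none is broken.

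By minimality, no bottleneck contains a party at an end location. Also, no two have the same first member or the same last member, so there are at most $n$ bottlenecks. Let $B_1$ and $B_2$ count those of size one and two. Those of size one are the cut parties. The probability that some bottleneck is broken is at most
\begin{equation}\label{broken}
B_1s+B_2s^2+ns^3.
\end{equation}

Given $L\ge2$, call a bottleneck \emph{far right} if all its members lie above $1/2+Ld$, and \emph{far left} if they all lie below $1/2-Ld$. At most $6L+6$ bottlenecks of size at most two are not far. Indeed, the members of a bottleneck lie in $[y_j,y_j+d]$, so one that is not far has $y_j\in[1/2-(L+1)d,\,1/2+Ld]$. If its size is at most two, every $j'\ge j+3$ has $y_{j'}>y_j+d$. An interval of length $d$ thus contains $y_j$ for at most three such bottlenecks.

\paragraph{A sufficient condition.}
Suppose a far-right bottleneck exists. Let $H$ be the event that party 1 is present and that the absent parties located at or below $1/2+Ld$ hold less than $(L-1)d$ after left entry. All incumbents in that region together hold at most $nd$, so Markov's inequality gives
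\begin{equation}\label{markov}
\Pr(H\text{ fails})\le s+\frac{sn}{L-1}.
\end{equation}

If $H$ holds, some bottleneck is broken, and all broken bottlenecks are far right, then the left entrant contributes $1$. To see this, note that the entrant and all incumbents at or below $1/2+Ld$ hold more than $1/2+Ld-d/2$. The entrant and the present ones among them therefore form a connected majority. Without the entrant, a broken bottleneck divides $S$ into two unlinked parts. The left part has no party at $y_\nu$ and holds at most $0.01$. The right part is disjoint from the majority just found. Hence $v^g(S)=0$. The mirror-image statement holds for the right entrant.

Pass to a subsequence along which $B_1/\sqrt n\to\gamma_1\in[0,\infty]$ and $B_2/n\to\gamma_2\in[0,1]$.

\paragraph{Case 1: $\gamma_1=\infty$.}
Take $L=\sqrt n$. All but $o(B_1)$ cut parties are far. Along a further subsequence, the fractions that are far left and far right tend to $\lambda$ and $1-\lambda$. Fix $\theta>0$ and put $s=\theta/B_1$. The bound \eqref{markov} tends to zero. So does the probability, at most $ns^2$, that a bottleneck of size at least two is broken. The sufficient condition gives
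\[
\liminf\pi(\theta/B_1)\ge\bigl(e^{-\lambda\theta}-e^{-\theta}\bigr)+\bigl(e^{-(1-\lambda)\theta}-e^{-\theta}\bigr)\ge2\bigl(e^{-\theta/2}-e^{-\theta}\bigr).
\]
The last expression integrates to $2$ over $\theta>0$. By Fatou's lemma, $\liminf B_1(V_L+V_R)\ge2$. The claim follows from $B_1\le5n/6+2$.

\paragraph{Case 2: $\gamma_1<\infty$ and $\gamma_1+\gamma_2>0$.}
Take $L=\delta\sqrt n$, where $\delta=\gamma_1/12$ if $\gamma_1>0$ and $\delta=1$ otherwise. The numbers of far bottlenecks of size one and two satisfy
\[
F_1\ge(\gamma_1/2-o(1))\sqrt n,\qquad F_2\ge(\gamma_2-o(1))n.
\]
Let $s\le\theta_0/\sqrt n$, and condition on a given far bottleneck $Q$ of size at most two being broken. The event $H$ for the corresponding side is independent of this. At most two other bottlenecks meet $Q$, and each is broken with conditional probability at most $s$. By \eqref{broken} and \eqref{markov}, the conditional probability that $H$ fails or another bottleneck is broken is at most
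\[
\gamma_1\theta_0+\theta_0^2+\theta_0/\delta+o(1).
\]
This is below $1/2$ for a small constant $\theta_0>0$ and large $n$. The events that $Q$ is the only broken bottleneck are disjoint for different $Q$, so $\pi(s)\ge(F_1s+F_2s^2)/2$. Integrating up to $\theta_0/\sqrt n$ shows that $V_L+V_R$ is at least a positive constant times $n^{-1/2}$.

\paragraph{Case 3: $\gamma_1=\gamma_2=0$.}
Fix $\theta>0$ and put $s=\theta/\sqrt n$. I show that $\pi(s)\ge(1/2-o(1))s$. Fatou's lemma then gives $\liminf n(V_L+V_R)\ge\int_0^\infty(\theta/2)\,d\theta=\infty$.

By \eqref{broken}, with probability $1-o(1)$ no bottleneck is broken. This event is independent of who is present at the end locations. Let $p$ and $q$ be the numbers of parties at $y_1$ and $y_\nu$, and put
\[
\alpha:=\frac12-\frac{y_1+y_2}2,\qquad\beta:=\frac{y_{\nu-1}+y_\nu}2-\frac12.
\]
By reflection, assume that $q\le7$, and that $\beta\ge\alpha$ if $p=q=1$.

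First, suppose $q\ge2$. After left entry, each party at $y_\nu$ holds at least $0.07$. With probability $(1-o(1))s$, no bottleneck is broken, parties $1$ and $\nu-1$ are present, and party $\nu$ is absent. Then $m(S)\le0.44$, while $S$ and the entrant are connected and hold at least $0.56$. The entrant contributes $1$.

Now let $q=1$. After left entry, party $\nu$ holds $1/2-\beta$, and the other incumbents hold a total $\sigma\in(0,0.01]$.

Suppose $\beta\ge2s\sigma$. Condition on party 1 being present and party $\nu$ absent. By Markov's inequality, with probability at least $1/2-o(1)$ no bottleneck is broken and the other absent parties hold less than $\beta$. The left entrant then turns $S$, which holds at most $0.01$, into a connected majority. This gives the required bound. It covers $p=q=1$ for large $n$, because then $\alpha+\beta\ge(y_\nu-y_1)/2$ and
\[
\sigma=\alpha+\beta+\frac{y_2-y_1+\eps}2\le2(\alpha+\beta)\le4\beta.
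\]

It remains to treat $q=1$, $p\ge2$, and $\beta<2s\sigma\le s/50$. After right entry, the incumbents hold at most $1/2+\beta+d<1/2+s/40$ for large $n$. Let $Z$ be the number of absent parties at $y_1$. From $\mathbb EZ=sp$ and $Z\le p$, we get $\Pr(Z\ge sp/2)\ge s/2$. From $\mathbb E[Z(Z-1)]=p(p-1)s^2$, we get $\Pr(Z>p/2)\le4s^2$. So with probability at least $(1/2-o(1))s$, we have $sp/2\le Z\le p/2$, party $\nu$ is present, and no bottleneck is broken. The absent parties then hold at least $0.49s/2>s/40$, so $m(S)<1/2$. With the entrant, $S$ is connected and holds more than $1/2-s/40+0.24>1/2$. The entrant contributes $1$, as required.
\end{proof}

To prove part (i), suppose that for infinitely many $n$ there is a governing equilibrium $x$ with some $d\le1/(100n)$. By Lemma \ref{structure}(b), the platforms lie in an interval of length at most $(n-1)d$ that contains $1/2$. If all equal $1/2$, moving to $1/2-\eps$ yields $(n-2)/n>1/n$. Hence $x_1<x_n$. Each end location holds between $0.49$ and $0.51$, and the interior parties, those strictly between the ends, together hold at most $0.01$.

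\paragraph{Step 1: One end location has at most seven parties.}
Suppose there are $p$ parties at $x_1$ and $q$ at $x_n$, with $p\ge q\ge8$ after reflection. Let $A$ be the set of the other $p-1$ parties at $x_1$, and let party 1 move to $x_1-\eps$. It now holds at least $0.49$, while $A$ and the interior parties together hold at most $0.01$. No other party's share rises. If $S$ meets $A$, the component of party 1 in $S\cup\{1\}$ is unchanged, so $\Delta_1(S)$ does not fall by Lemma \ref{tools}(a).

Call a set $T$ of interior parties \emph{spanning} if $T$ together with one party from each end is connected. Suppose $S$ misses $A$ and $\Delta_1(S)>0$ before the move. The component of party 1 then holds at least $1/2$. Since $0.51/8+0.01+(3/4)(0.51)<1/2$, it contains more than $3q/4$ parties at $x_n$, and the interior part $T$ of $S$ is spanning. For each spanning $T$, the loss from the move is therefore at most
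\begin{equation}\label{loss}
\sum_{3q/4<t\le q}\binom qt\,\omega_{|T|+t}.
\end{equation}

For the same $T$, let $S$ consist of $T$, exactly $h:=\lfloor q/2\rfloor$ parties at $x_n$, and $j$ members of $A$, where $1\le j\le p-1$. After the move, $m(S)<1/2$ and $S\cup\{1\}$ is a connected majority, so $\Delta_1(S)=1$. Before the move, $\Delta_1(S)$ was a number $\delta_j\ge0$ depending only on $j$, and $\sum_j\delta_j\le1$ because the sum telescopes. The gain is therefore at least
\begin{equation}\label{gain}
\binom qh\sum_{j=1}^{p-1}(1-\delta_j)\,\omega_{|T|+h+j}\ \ge\ \binom qh\sum_{j=2}^{p-2}\omega_{|T|+h+j}.
\end{equation}
The inequality holds because $\omega_k$ first decreases and then increases, so the largest coefficient occurs at $j=1$ or $j=p-1$. Every $t$ in \eqref{loss} satisfies $h+2\le t\le h+p-2$ and $\binom qt<\binom qh$. Hence \eqref{gain} exceeds \eqref{loss}. At least one spanning set exists, namely the possibly empty set of all interior parties. The move is profitable, a contradiction.

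\paragraph{Step 2: There are at most $5n/6$ cut parties when $n$ is large.}
Let $j$ be a cut party. If $x_{j-1}+x_{j+1}>1$, let it move to $x_1-\eps$. If $x_{j-1}+x_{j+1}=1$, let it move to $x_{j-1}+\eps$. In both cases, $\{1,\dots,j\}$ is a connected majority, while $\{1,\dots,j-1\}$ and $\{j+1,\dots,n\}$ are unlinked minorities. By Lemma \ref{tools}(b), the move yields at least $1/j$. If $x_{j-1}+x_{j+1}<1$, moving to $x_n+\eps$ yields at least $1/(n+1-j)$. Thus every cut party has
\[
\mu_j\ge a_j:=\frac1{\max\{j,\,n+1-j\}}.
\]
Here $1/n\le a_j\le2/n$ and $\sum_{j=1}^na_j\to2\ln2$. If $k$ parties are not cut parties, then $1\ge2\ln2-o(1)-2k/n$. Since $\ln2-1/2>1/6$, we have $k>n/6$ for large $n$.

\paragraph{Step 3: A profitable deviation.}
Each cut party receives at least $1/n$, so the other $k$ parties receive at most $k/n$ in total. One of them, say $i\notin\{1,n\}$, has
\[
\mu_i\le\frac k{(k-2)n}=\frac{1+o(1)}n.
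\]
The profile $x_{-i}$ is connected and has the same end locations as $x$. It has at most two more cut parties than $x$, namely the neighbors of $i$. By Steps 1 and 2, Lemma \ref{entry} applies. Along a subsequence, party $i$ can obtain at least $(6/5-o(1))/n$, a contradiction. The characterization of equilibria now follows from Proposition \ref{general}(i). \hfill$\Box$

\subsection{Proof of Proposition \ref{many}(ii)}

Write $n=2h$ and $\nu=n-1$, and measure votes in units of $1/n$. At the stated profile, each party holds one unit, and a majority requires more than $h$ units. Let $\phi$ denote a party's Shapley value in the unrestricted game $v$, so that $\phi=1/n$ at this profile.

\paragraph{Step 1: Every deviation has $n\phi\le1-1/(5n)$ when $n$ is large.}
Let $\Delta(S)$ be the deviator's marginal contribution in $v$. Let $\mathbb E_k$ denote the average over the $k$-subsets $S$ of the other $\nu$ parties. Since $v$ is constant-sum, $\Delta$ is unchanged when $S$ is replaced by its complement among these parties. Hence
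\[
n\phi=\sum_{k=0}^{\nu}\mathbb E_k\Delta=2\sum_{k\le h-1}\mathbb E_k\Delta.
\]
Write $(a)_r:=a(a-1)\cdots(a-r+1)$, and let $P$ be the deviator's former partner. In each case below, $\sigma\in(0,1)$, and parties that are not mentioned hold one unit.

\emph{Case 1: a move between two consecutive locations, one of which is the deviator's own.} The deviator holds $1$, $P$ holds $1+\sigma$, and two parties hold $1-\sigma/2$ each. Among sizes $k\le h-1$, only $k=h-1$ contributes. For this size,
\[
2\Delta=2\cdot\mathbf 1[P\in S]-\mathbf 1[\text{all three in }S]+\mathbf 1[\text{none of the three in }S].
\]
Therefore
\[
n\phi=\frac{2(h-1)}\nu+\frac{(h)_3-(h-1)_3}{(\nu)_3}=1-\frac1\nu+\frac{3(h-2)}{2\nu(2h-3)}<1-\frac1{4\nu}.
\]

\emph{Case 2: a move between two other consecutive locations.} The deviator holds $1$ and $P$ holds $2$. Two parties hold $1-\sigma/2$ each, and two hold $(1+\sigma)/2$ each. In terms of these five other parties, for $k=h-1$,
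\[
2\Delta=2\cdot\mathbf 1[P\in S]-\mathbf 1[\text{all in }S]+\mathbf 1[\text{none in }S]-\mathbf 1[\text{only $P$ in }S].
\]
For $k=h-2$, $2\Delta=\mathbf 1[\text{only $P$ in }S]$, and smaller sets contribute nothing. Therefore
\begin{align*}
n\phi&=1-\frac1\nu+\frac{(h)_5-(h-1)_5-(h-1)(h)_4+(h-2)(h+1)_4}{(\nu)_5}\\
&=1-\frac1\nu+\frac{5(h-1)_4+(3h-5)(h)_3}{(\nu)_5}=1-\frac1{2n}+O(n^{-2}).
\end{align*}

\emph{Case 3: a move beyond an end location, or onto another pair.} The deviator holds $1-\sigma$. If it moves beyond its own end location, $P$ holds $1+\sigma$. Otherwise $P$ holds $2$ and two parties hold $(1+\sigma)/2$ each; joining a pair corresponds to $\sigma=1/3$. Now $\Delta=1$ if $m(S)\in(h-1+\sigma,h)$, $\Delta=1/2$ at the two endpoints, and $\Delta=0$ otherwise.

Fix which of these $r\in\{1,3\}$ exceptional parties belong to $S$. Exactly one size $k=h+O(1)$ then contributes, and at that size the pattern has probability $2^{-r}+O(1/n)$. The contribution is $1$ if the fractional part of $m(S)$ is $(1+\sigma)/2$, and $1/2$ if it is $0$ or $\sigma$. Hence $n\phi=1/2+O(1/n)$ when $r=1$, and $n\phi=3/4+O(1/n)$ when $r=3$.

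None of these values depends on $\sigma$ or on the locations involved, which proves the step.

\paragraph{Step 2: $|\mu-\phi|=O(n^{-3})$, uniformly, before and after any deviation.}
In each of these profiles, any $k$ parties hold at most $k+1$ units. Thus $v=v^g=0$ on coalitions of size at most $h-2$.

Take a random order of the parties. Suppose every open subinterval of $[0,1]$ of length $d$ contains one of the first $h-2$ parties. Then every longer initial segment is connected, and all marginal contributions along the order are the same in $v$ and $v^g$.

Each such subinterval contains $\lceil dn/2\rceil-1$ consecutive original locations, which carry at least $dn-3$ non-deviating parties. There are fewer than $n$ such blocks of locations. The probability that all non-deviating parties of some block come among the last $h+2$ in the order is at most
\[
n\left(\frac12+\frac2n\right)^{dn-3}\le n\left(\frac12+\frac2n\right)^{4\log_2n-3}=O(n^{-3}).
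\]
Since marginal contributions lie in $[0,1]$, the step follows.

By Steps 1 and 2, every deviation lowers the Myerson value by at least $1/(5n^2)-O(n^{-3})$, which is positive for large $n$. The graph is connected because $d\ge2/n$. The profile is therefore a strict governing equilibrium. \hfill$\Box$

\end{document}
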